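# Which log-odds models identify label noise? An exact generic criterion for continuous features

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-specific error control from noisy labels depends on the noise transition matrix, which cannot be recovered unless the clean posterior is restricted. Zhang, Tian and Li (2026) showed that a parametric density ratio model with a known basis is one sufficient restriction. We determine which linear restrictions suffice when the features are continuous. Let the noise be instance-independent and invertible. Let the clean log-odds of the $K$ classes be continuous members of a known $L^2$-closed linear class $V$, of finite or infinite dimension. Suppose that the features used by $V$ have an atomless distribution on a compact space, and let $c$ be the codimension of $V$ among all functions of those features.

For $K\ge3$, the transition matrix is identifiable up to relabeling, for almost every choice of log-odds, **if and only if $c\ge K+1$**. For $K=2$ the same criterion holds, except for an explicit family of classes built from odd functions. Thus $K+1$ linear constraints on otherwise arbitrary log-odds suffice, and so do nonparametric additive and interaction models. Given pilot estimates with uniform error $o_p(n^{-1/4})$ and some boundedness conditions, we estimate the matrix at the $\sqrt n$ rate and obtain oracle inequalities for strictly feasible Neyman–Pearson problems. When the criterion fails, some Neyman–Pearson problem has no consistent procedure.

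## 1 Introduction

### 1.1 Clean error rates depend on an unknown noise matrix

Suppose that a feature $X$ is recorded together with a corrupted version $\widetilde Y$ of its label $Y\in[K]=\{0,\dots,K-1\}$. Under instance-independent noise, the noisy posterior $\eta(x)$ and the clean posterior $\pi(x)$ satisfy $\eta=T\pi$, where $T_{lk}=\mathbb P(\widetilde Y=l\mid Y=k)$. The data reveal only the product. Since
$$T\pi=(TA^{-1})(A\pi),$$
any statement about clean labels rests on an assumption that rules out the competing posteriors $A\pi$.

### 1.2 Neyman–Pearson multiclass classification

This ambiguity matters when particular errors must be controlled. A randomized classifier $\phi$ predicts $k$ with probability $\phi_k(x)$, and its class-specific errors are $R_k(\phi)=1-\mathbb E\{\phi_k(X)\mid Y=k\}$. Given weights $\rho_k\ge0$ and levels $\alpha_k$, the Neyman–Pearson multiclass classification (NPMC) problem is
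$$\min_\phi\ \mathcal L(\phi)=\sum_k\rho_kR_k(\phi)\quad\text{subject to}\quad R_k(\phi)\le\alpha_k,\quad k\in\mathcal S\subset[K].\tag{1}$$
Tian and Feng (2025) treat clean labels. Yao et al. (2023) treat binary noisy labels when the noise rates, or bounds on them, are known. Zhang, Tian and Li (2026) allow unknown $T$ and any $K$.

### 1.3 Challenges of identification without a parametric model

Existing identification results follow three main routes.

The first requires the posterior to reach the boundary of the simplex. It includes anchor points (Liu and Tao, 2016), mutual irreducibility (Blanchard et al., 2016) and sufficient scattering (Li et al., 2021). The recent bounds of de Juan et al. (2026) retain a bias term when anchors are absent.

The second uses independence of features within classes (Allman et al., 2009; Liu et al., 2023; Kanamori et al., 2026).

The third uses the form of the regression function. Binary index models were studied by Hausman et al. (1998) and Lewbel (2000), and binary logistic regression by Duan et al. (2021). The closest work is Zhang, Tian and Li (2026), whose log-odds are $\gamma_k+\beta_k^\top g(x)$ for a known basis $g$. They prove identifiability when the $\beta_k$ are distinct, the range of $g$ contains an open set, and the inverse confusion matrix has a prescribed sign pattern. They name data-adaptive choice of $g$ as an open direction.

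On the third route, enlarging the model to avoid misspecification may destroy identification, and the unrestricted model certainly does. We ask how large the model can be. An argument based on linear independence of finitely many exponentials does not answer this, because a competing posterior may use different basis functions from the true one.

### 1.4 Our contributions and overview

We answer the question for closed linear classes of continuous log-odds on a compact, atomless feature space (Assumptions 2.1–2.3).

For $K\ge3$, identifiability at almost every parameter depends only on the codimension $c$ of the class (Theorem 3.1). If $c<K$, a continuum of matrices fits whenever $T$ has positive entries. If $c=K$, the true matrix is generically isolated, but a second one fits on an open set of parameters. If $c>K$, the matrix is generically unique up to relabeling. The posteriors here stay away from the boundary of the simplex, and no independence among features is assumed.

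For $K=2$ there are further exceptions, and we classify all of them (Theorem 3.2). They include the general antisymmetric model for paired comparisons.

We then draw the statistical consequences. Under the pilot and boundedness conditions of Assumption 3.1, an identifying class gives, at almost every parameter, a $\sqrt n$-consistent estimator of $T$ (Theorem 3.3). It also gives oracle inequalities for strictly feasible NPMC problems (Theorem 4.1). For any other class, some NPMC problem cannot be solved consistently (Theorem 4.2).

Section 2 gives the setting, Section 3 treats identification and estimation, Section 4 treats NPMC, and Section 5 concludes. Proofs are in the appendices.

## 2 Problem setting

Let $K\ge2$. The feature space $\mathcal X$ is a compact metric space. It carries a known Borel probability measure $\Lambda$ of full support, which has the same null sets as the law of $X$. For a positive vector $p\in\mathbb R^K$, put $\operatorname{logit}(p)=(\log(p_k/p_0))_{k=1}^{K-1}$. For $f=(f_1,\dots,f_{K-1})$, put $f_0=0$ and $(\pi_f)_k=e^{f_k}/\sum_je^{f_j}$.

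**Assumption 2.1 (Noise).** $\widetilde Y$ is independent of $X$ given $Y$, and $T$ is invertible.

**Assumption 2.2 (Linear log-odds class).** $V$ is a closed subspace of the real space $L^2(\Lambda)$. It contains the constants, and $\mathcal V=V\cap C(\mathcal X)$ is dense in $V$. The clean posterior is $\pi_f$ for some $f\in\mathcal V^{K-1}$.

Equivalently, the class-conditional laws $P_k$ satisfy $\log(dP_k/dP_0)\in\mathcal V$. The density ratio model is the case $V=\operatorname{span}(1,g)$.

**Assumption 2.3 (Continuous features).** $\mathcal V$ separates the points of $\mathcal X$, and $\Lambda$ has no atoms.

Separation can always be arranged by merging points at which all members of $\mathcal V$ agree. The content of the assumption is that the resulting feature is atomless. The *codimension* of the class is
$$c=\dim V^\perp\in\{0,1,\dots,\infty\}.$$
For instance, a model which says only that some coordinates of $X$ are irrelevant has $c=0$ after merging.

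We say that an invertible transition matrix $T'$ *fits* $(T,f)$ if $T'\pi_{f'}=T\pi_f$ for some $f'\in\mathcal V^{K-1}$. Column permutations of $T$ always fit. The next example shows that exceptional parameters must be allowed.

**Example 2.1 (Exceptional parameters).** Let $V$ consist of the additive functions on $[0,1]^2$, and let $f$ depend on $x_1$ only. Then $\operatorname{logit}(A\pi_f)$ is additive for every $A$ near $I$. If $T$ has positive entries, every nearby transition matrix fits.

**Definition 2.1.** A property holds for *almost every* $f$ if it has probability one under every Gaussian measure of full support on $\mathcal V^{K-1}$, equipped with the supremum norm. The class $V$ is *identifying* if, for almost every $f$ and every $T$, only column permutations of $T$ fit $(T,f)$.

In finite dimension this is the usual Lebesgue notion. When smooth functions are dense in $\mathcal V$, it includes Gaussian measures concentrated on smooth functions. A nonempty open set is never null.

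## 3 Identification and estimation under label noise

### 3.1 Identifiability

Let $\mathcal A$ be the set of invertible real $K\times K$ matrices whose columns sum to one. Let $Q$ be the orthogonal projection onto $V^\perp$, applied coordinatewise. For $A\in\mathcal A$ with $A\pi_f>0$ on $\mathcal X$, define
$$\Psi(f,A)=Q\operatorname{logit}(A\pi_f).$$
A transition matrix $TA^{-1}$ fits $(T,f)$ exactly when $\Psi(f,A)$ is defined and zero. We call $f$ *regular* if both of the following hold.

- **(G)** The only zeros of $\Psi(f,\cdot)$ are the permutation matrices.
- **(L)** The derivative of $\Psi(f,\cdot)$ at $I$ is injective.

**Theorem 3.1 (Identifiability threshold).** *Suppose Assumptions 2.1–2.3 hold.*

*(a) Let $c\le K-1$. For almost every $f$ and every $T$ with positive entries, the matrices that fit contain a manifold of dimension $(K-1)(K-c)$ through $T$.*

*(b) Let $c=K$. Then (L) holds for almost every $f$, so $T$ is isolated among the matrices that fit. However, for every $T$ and $\epsilon>0$ there is a nonempty open set of $f$ for which some $T'$ with $0<\|T'-T\|<\epsilon$ fits.*

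*(c) Let $c\ge K+1$, and suppose that $K\ge3$ or $c<\infty$. Then almost every $f$ is regular.*

*In particular, for $K\ge3$ the class $V$ is identifying if and only if $c\ge K+1$.*

The proof is in Appendix A. The number $K+1$ agrees with a parameter count, since $\Psi=0$ consists of $(K-1)c$ equations in $K(K-1)$ unknowns. The work lies in showing that the count is right for every class. For two labels it can fail even when $c=\infty$.

### 3.2 The binary exceptions

**Definition 3.1.** An *odd model* is a space $\mathbb R\oplus\mathcal W$, where $\mathcal W$ is a closed subspace of $C(\mathcal X)$ that does not contain $1$ and contains the product of any three of its members. The class $V$ is *nearly odd* if $\mathcal V$ is an odd model or has codimension one in an odd model.

**Theorem 3.2 (Binary classification).** *Suppose Assumptions 2.1–2.3 hold and $K=2$. Then $V$ is identifying if and only if $c\ge3$ and $V$ is not nearly odd. In that case almost every $f$ is regular.*

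*If $V$ is nearly odd, then for every $T$ with positive entries and every $\epsilon>0$, there is a nonempty open set of $f$ for which some $T'$ with $0<\|T'-T\|<\epsilon$ fits.*

The proof is in Appendix B.

**Remark 3.1 (Excluding the exceptions).** If $V$ is nearly odd, each $v\in\mathcal V$ differs by a constant from some $h\in\mathcal W$, and $h^3,h^5$ are linearly dependent modulo $V$. To exclude this case, it is therefore enough to find one $v\in\mathcal V$ with $v^2,\dots,v^5$ independent modulo $V$.

**Example 3.1 (Unknown component functions).** On $[0,1]^d$ with Lebesgue measure, let $V$ consist of sums of functions of at most $s$ coordinates each, where $1\le s<d$. Take $v=x_1\cdots x_s+x_{s+1}$. The monomial $(x_1\cdots x_s)^{j-1}x_{s+1}$ occurs in $v^j$ and in no other power, so $v^2,v^3,\dots$ are independent modulo $V$. Hence $V$ is identifying for every $K\ge2$. The case $s=1$ is the nonparametric additive model. The case $s=d-1$ omits only the highest interaction.

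**Example 3.2 (Finitely many constraints).** Let $\Lambda$ be atomless, and let $m_1,\dots,m_c\in L^2(\Lambda)$ be linearly independent with mean zero. Assume only that the log-odds are continuous and satisfy $\int m_jf_k\,d\Lambda=0$. Whatever the contrasts $m_j$ are, this class is identifying exactly when $c\ge K+1$.

**Example 3.3 (Paired comparisons).** Let $X=(x_1,x_2)\in[0,1]^2$, let $\Lambda$ be Lebesgue measure, and let $Y$ record which item is preferred. Log-odds of the form $a+h(x_1,x_2)$, with $h$ antisymmetric, make up an odd model. So the flipping rates are not identified, although $c=\infty$. The Bradley–Terry subclass $a+r(x_1)-r(x_2)$, with $r$ unknown, is identifying: apply Remark 3.1 to $v=x_1-x_2$.

### 3.3 Estimation and statistical guarantees

Let $(T^*,f^*)$ be the true parameters and $\eta=T^*\pi_{f^*}$. We observe i.i.d. pairs $(X_i,\widetilde Y_i)$, $i\le n$.

**Assumption 3.1 (Estimation).**

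1. $X$ has a $\Lambda$-density $p$ that is bounded and bounded away from zero.
2. A known compact set $\mathcal T\subset\mathcal A$ has $T^*$ in its relative interior and contains no other column permutation of $T^*$. A constant $0<b<\min_{k,x}\pi_{f^*}(x)_k$ is known.
3. An independent pilot sample gives estimates with $\|\hat\eta-\eta\|_\infty+\|\hat p-p\|_\infty=o_p(n^{-1/4})$.

If every $T^*_{kk}$ exceeds $(1+\delta)/2$, one can take $\mathcal T=\{T\in\mathcal A:\|T-I\|_{1\to1}\le1-\delta\}$. On $[0,1]^d$, standard smoothers based on a pilot sample of order $n$ satisfy condition 3 when $\eta$ and $p$ are Hölder of order above $d/2$ (see Stone, 1982).

Let $(m_j)$ be an orthonormal basis of $V^\perp$, and put $q(x)=(2^{-j}m_j(x))_j$. Then $\int\|q\|_{\ell^2}^2\,d\Lambda<\infty$. With $\psi_T(y)=\operatorname{logit}(T^{-1}y)$ and coordinate vectors $e_l$, define
$$\widehat\Gamma(T)=\int q\otimes\psi_T(\hat\eta)\,d\Lambda+\frac1n\sum_{i=1}^n\frac{q(X_i)}{\hat p(X_i)}\otimes D\psi_T(\hat\eta(X_i))\{e_{\widetilde Y_i}-\hat\eta(X_i)\}.$$
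The second term is the usual first-order bias correction (Chernozhukov et al., 2018). Let $\widehat T$ minimize $\|\widehat\Gamma(T)\|$ over $\{T\in\mathcal T:T^{-1}\hat\eta\ge b\text{ on }\mathcal X\}$.

**Theorem 3.3 (Rate of convergence).** *Suppose Assumptions 2.1–2.3 and 3.1 hold and $f^*$ is regular. Then $\sqrt n(\widehat T-T^*)$ converges in distribution to a centered normal law.*

The proof, which also gives the influence function, is in Appendix C.1.

## 4 Neyman–Pearson multiclass classification

### 4.1 Error control for identifying classes

Let $\mathcal C$ consist of the finite mixtures of the rules $x\mapsto\arg\max_k(\Theta\hat\eta(x))_k$, for $\Theta\in\mathbb R^{K\times K}$, with ties resolved by the smallest index. Following the unbiased loss idea of Natarajan et al. (2013), set
$$\widehat R_k(\phi)=1-\frac{\sum_i(\widehat T^{-1})_{k\widetilde Y_i}\,\phi_k(X_i)}{\sum_i(\widehat T^{-1})_{k\widetilde Y_i}}.$$
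Let $\hat\phi$ minimize $\sum_k\rho_k\widehat R_k$ over $\mathcal C$ subject to $\widehat R_k\le\alpha_k-\tau_n$ for $k\in\mathcal S$. This is a finite linear program. Tightening the constraints follows Rigollet and Tong (2011). Write $\mathcal L^*$ for the optimal value of (1), and $\varepsilon_n=\int\|\hat\eta-\eta\|_1\,p\,d\Lambda$.

**Theorem 4.1 (Oracle inequalities).** *Assume the conditions of Theorem 3.3, and that some classifier satisfies all constraints of (1) strictly. Let $0\le\tau_n\to0$. Then $\hat\phi$ exists with probability tending to one, and*
$$R_k(\hat\phi)\le\alpha_k-\tau_n+O_p(n^{-1/2})\quad(k\in\mathcal S),\qquad \mathcal L(\hat\phi)\le\mathcal L^*+O_p(\tau_n+\varepsilon_n+n^{-1/2}).$$
*If also $\sqrt n\,\tau_n\to\infty$, all constraints of (1) hold with probability tending to one.*

### 4.2 Impossibility for the remaining classes

Call a procedure *consistent* at a model if $R_k(\hat\phi)\le\alpha_k+o_p(1)$ for $k\in\mathcal S$ and $\mathcal L(\hat\phi)\le\mathcal L^*+o_p(1)$.

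**Theorem 4.2 (Impossibility).** *Suppose Assumptions 2.1–2.3 hold and $V$ is not identifying. Fix the law of $X$, a matrix $T$ with positive entries, and $\epsilon>0$. There are models $(T,f)$ and $(T',f')$ with $\|T'-T\|<\epsilon$, and a strictly feasible problem (1), such that no procedure based on the noisy sample is consistent at both.*

Both proofs are in Appendix C.

## 5 Discussion and concluding remarks

The density ratio model identifies label noise because it imposes enough linear constraints on the log-odds. For continuous features and almost every parameter, its finite dimension is unnecessary. With at least three classes, the form of the constraints is also irrelevant.

The results have limits. They hold almost everywhere, so they do not contain the theorem of Zhang, Tian and Li (2026), which names its exceptional parameters. The statistical guarantees are pointwise asymptotic, and we claim neither efficiency of $\widehat T$ nor a fast algorithm for it. The exact threshold uses the absence of atoms, and we make no claim for finite feature spaces.

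# Appendices

## A Proof of the identifiability threshold

We reduce (G) to a linear condition that need only be checked at one $f$. We then check it separately for finite and infinite $c$. The reduction compares the tangent spaces of two representations, as in the theory of generic tensor identifiability (Chiantini and Ottaviani, 2012). In infinite dimension, a trace identity replaces the dimension count.

### A.1 Notation and preparation

Fix a Gaussian measure of full support on $E=\mathcal V^{K-1}$. Its Cameron–Martin space is dense. Its conditional laws on lines parallel to a nonzero Cameron–Martin vector are nondegenerate Gaussians (Bogachev, 1998, Chapter 3). Fix a countable dense set $\mathcal D$ of such vectors. We use three consequences.

- **(N1)** A universally measurable set is null if, for some $w\in\mathcal D$, it meets every line parallel to $w$ in a Lebesgue null set.
- **(N2)** A real-analytic function on $E$ that is not identically zero is nonzero almost everywhere. Indeed, its zero set is covered by the countably many sets $\{H=0,\ \partial_wH\ne0\}$, where $w\in\mathcal D$ and $H$ is an iterated derivative along $\mathcal D$. Each meets lines parallel to $w$ in countable sets.
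- **(N3)** For almost every $f$, each $f_l-f_k$ with $l\neq k$ has an atomless law under $\Lambda$. Indeed, for fixed $x\neq x'$, its values at $x$ and $x'$ differ almost surely by (N2). Now use Fubini's theorem and the absence of atoms in $\Lambda$.

Put $\Pi=I-Q$ and $\mathbf V=V^{K-1}$. For a $K\times K$ matrix $B$, let $\xi_B(f)$ be the derivative of logit at $\pi_f$ in the direction $B\pi_f$:
$$\xi_B(f)_k=\sum_jB_{kj}e^{f_j-f_k}-\sum_jB_{0j}e^{f_j}.$$
Diagonal entries of $B$ contribute only constants. Hence
$$Q\xi_B(f)=0\iff\sum_{j\ne k}B_{kj}\,Qe^{f_j-f_k}\ \text{ does not depend on }k\in[K].\tag{2}$$
Let $\mathfrak g$ be the space of matrices with zero column sums, and $\mathcal G_f=\{\xi_B(f):B\in\mathfrak g\}$. The off-diagonal entries of a member of $\mathfrak g$ are free and determine it. Thus $\mathbf V+\mathcal G_f$ contains every $\xi_B(f)$, and (L) says that $Q\xi_B(f)=0$ only for diagonal $B$. We introduce a stronger condition.

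- **(R)** Condition (L) holds, and every $C$ such that $w\,\xi_C(f)\in\mathbf V+\mathcal G_f$ for all $w\in\mathcal V$ is diagonal.

**Lemma A.1.** *If (L) holds at one $f\in E$, it holds at almost every $f$. The same is true of (R).*

*Proof.* The matrices $C$ form a finite-dimensional space. So (R) holds exactly when there are $w_1,\dots,w_r\in\mathcal V$, with $r\geq1$, for which
$$(C,B^1,\dots,B^r)\mapsto\big(Q[w_i\xi_C(f)+\xi_{B^i}(f)]\big)_{i\le r}\tag{3}$$
is injective on matrices with zero diagonal. For fixed $w_i$, the Gram determinant of (3) is analytic in $f$, and (N2) applies. The argument for (L) is the same. ∎

### A.2 From the linear condition to global uniqueness

The next lemma uses the trace formula for the index of a pair of projections (see Avron et al., 1994). The index vanishes here because the functions are real.

**Lemma A.2.** *Let $M$ be a continuous map from $\mathcal X$ to the invertible real $(K-1)\times(K-1)$ matrices, acting by multiplication. Let $\mathcal G$ be a finite-dimensional subspace of $L^2(\Lambda)^{K-1}$ with $\mathcal G\cap\mathbf V=0$. If $\mathbf V\subset M^{-1}\mathbf V+\mathcal G$, then $M^{-1}\mathbf V\subset\mathbf V+\mathcal G$.*

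*Proof.* The range of $QM\Pi$ lies in $QM\mathcal G$. Hence $Q\theta\Pi$ has finite rank for each entry $\theta$ of $M$. The commutator
$$[\Pi,\theta]=(Q\theta\Pi)^*-Q\theta\Pi$$
therefore has finite rank and is skew-adjoint.

The idempotent $\Pi'=M^{-1}\Pi M$ has range $M^{-1}\mathbf V$. The difference $\Pi'-\Pi=M^{-1}[\Pi,M]$ has finite rank, and
$$\operatorname{tr}(\Pi'-\Pi)=\sum_{j,k}\operatorname{tr}\big((M^{-1})_{jk}[\Pi,M_{kj}]\big)=0.$$
Each term vanishes because it is the trace of a self-adjoint operator times a skew-adjoint one, on a real Hilbert space.

The space $H=M^{-1}\mathbf V+\mathcal G$ contains the ranges of $\Pi$ and $\Pi'$. So $\Pi'-\Pi$ also has trace zero as an operator on $H$. On $H$, the idempotent $I-\Pi'$ has rank $\dim(H/M^{-1}\mathbf V)\le\dim\mathcal G$. The idempotent $I-\Pi$ differs from it by a finite-rank operator of trace zero, so it has the same rank. Thus $\dim(H/\mathbf V)\le\dim\mathcal G$. Since $\mathbf V\oplus\mathcal G\subset H$, these two spaces are equal. ∎

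**Proposition A.3.** *If (R) holds at one $f\in E$, then almost every $f$ is regular.*

*Proof.* Let $\Omega$ be the open set of pairs $(f,A)\in E\times\mathcal A$ such that $A\pi_f>0$ and $A$ is not a permutation matrix. The map $\Psi$ is analytic on $\Omega$.

**Step 1: If $(f,A)\in\Omega$ and (R) holds at $f$, then $\partial_f\Psi[w]\notin\operatorname{ran}\partial_A\Psi$ for some $w\in\mathcal D$.**

Put $f'=\operatorname{logit}(A\pi_f)$. Let $M(x)$ be the Jacobian at $f(x)$ of the local diffeomorphism $y\mapsto\operatorname{logit}(A\pi_y)$. The chain rule gives
$$M\xi_B(f)=\xi_{ABA^{-1}}(f'),\qquad\partial_f\Psi[w]=QMw,\qquad\partial_A\Psi[AB]=QM\xi_B(f),$$
where $B$ is arbitrary in the first identity and $B\in\mathfrak g$ in the last.

Suppose the claim fails. By density, $\mathbf V\subset M^{-1}\mathbf V+\mathcal G_f$. By (L) and Lemma A.2, $M^{-1}\mathbf V\subset\mathbf V+\mathcal G_f$. Let $D$ be diagonal with distinct entries. Since $\xi_D(f')$ is constant, every $w\in\mathcal V$ satisfies
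$$w\,\xi_{A^{-1}DA}(f)=M^{-1}\{w\,\xi_D(f')\}\in\mathbf V+\mathcal G_f.$$
By (R), $A^{-1}DA$ is diagonal. So the columns of $A$ are eigenvectors of $D$. They sum to one, so $A$ is a permutation matrix. This is a contradiction.

**Step 2: Sard's theorem.**

For $w\in\mathcal D$, let $N_w$ be the set of $f$ for which some $A$ satisfies
$$(f,A)\in\Omega,\qquad\Psi(f,A)=0,\qquad\partial_f\Psi[w]\notin\operatorname{ran}\partial_A\Psi.$$
It is a projection of a Borel set, hence universally measurable.

Fix $f$. The set $\{(\tau,A):(f+\tau w,A)\in\Omega,\ \|\Psi(f+\tau w,A)\|^2=0\}$ is a real-analytic set in finite dimension. It is therefore a countable union of smooth manifolds (Bierstone and Milman, 1988). A tangent vector $(\dot\tau,\dot A)$ to one of these manifolds satisfies
$$\dot\tau\,\partial_f\Psi[w]+\partial_A\Psi[\dot A]=0.$$
At a point that witnesses $f+\tau w\in N_w$, this forces $\dot\tau=0$. So every such $\tau$ is a critical value of the coordinate $\tau$ on one of the manifolds. By Sard's theorem and (N1), $N_w$ is null.

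By Lemma A.1, almost every $f$ satisfies (R) and lies in no $N_w$. By Step 1, such an $f$ is regular. ∎

### A.3 Finite codimension

**Proof of Theorem 3.1(a).** The span of $\{e^u:u\in\mathcal V\}$ is an algebra that contains $1$ and separates points. By the Stone–Weierstrass theorem, the vectors $Qe^u$ span $V^\perp$.

For fixed $k$, the $K-1\ge c$ differences $f_j-f_k$ can be chosen freely. By (N2), for almost every $f$ and every $k$, the vectors $Qe^{f_j-f_k}$, $j\neq k$, span $V^\perp$. Then $B\mapsto Q\xi_B(f)$ maps $\mathfrak g$ onto $(V^\perp)^{K-1}$.

By the implicit function theorem, the zeros of $\Psi(f,\cdot)$ near $I$ form a manifold of dimension $K(K-1)-(K-1)c$. For $A$ near $I$, the matrix $TA^{-1}$ has positive entries. ∎

Now let $1\le c<\infty$, and let $m$ be the vector formed by a basis of $V^\perp$. We identify $Qu$ with $\int mu\,d\Lambda\in\mathbb R^c$, and write $e_0,\dots,e_{c-1}$ for the coordinate vectors.

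**Lemma A.4 (Prescribing moments).** *Let $J\subset\mathbb R^d$ be a bounded open cube.*

*(i) Let $H_1,\dots,H_r$ be functions on $J$ such that $1,y_1,\dots,y_d,H_1,\dots,H_r$ are linearly independent. For any $a_1,\dots,a_r\in\mathbb R^c$, there are $\delta>0$ and a finitely valued $y:\mathcal X\to J$, with coordinates in $V$, such that $QH_i(y)=\delta a_i$ for all $i$.*

*(ii) Every finitely valued $y:\mathcal X\to J$ with coordinates in $V$ is an $L^2$ limit of members of $\mathcal V^d$ with values in $J$.*

*Proof.* Choose a continuous $\tilde m:\mathcal X\to\mathbb R^c$ with $\int m\tilde m^\top d\Lambda=I$.

(i) By linear independence, there are points $y^1,\dots,y^N\in J$ and vectors $b_s\in\mathbb R^c$ such that
$$\sum_sb_s=0,\qquad\sum_sb_sy^s_j=0,\qquad\sum_sb_sH_i(y^s)=a_i.$$
For small $\delta$, the weights $\omega_s=1/N+\delta\,\tilde m^\top b_s$ are nonnegative and sum to one. Also $\int m\omega_s\,d\Lambda=\delta b_s$, because $\int m\,d\Lambda=0$.

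The theorem of Dvoretzky, Wald and Wolfowitz (1951) states that such weights can be replaced by the indicators of a measurable partition without changing their integrals against finitely many finite atomless measures. So there is a partition $(E_s)$ with $\int_{E_s}m\,d\Lambda=\delta b_s$. Put $y=y^s$ on $E_s$.

(ii) Approximate $y$ in $L^2$ by continuous maps $y^{(n)}$ into a fixed closed cube inside $J$. Subtract $\tilde m^\top\int m\,y_j^{(n)}d\Lambda$ from the $j$th coordinate. The result lies in $\mathcal V^d$, and the corrections tend to zero uniformly. ∎

**Proof of Theorem 3.1(c) for $c<\infty$.** Apply Lemma A.4(i) with coordinates $f_1,\dots,f_{K-1}$ and one further coordinate $w_{ab}$ for each pair $a\ne b$ in $[K]$. The functions $e^{f_j-f_k}$ and $w_{ab}e^{f_j-f_k}$, $j\ne k$, are linearly independent modulo affine functions. We can therefore prescribe
$$Qe^{f_j-f_k}=\delta e_j,\qquad Q\big(w_{ab}e^{f_j-f_k}\big)=\delta\,\mathbf 1\{(k,j)=(a,b)\}\,e_K.\tag{4}$$
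The vector $e_K$ exists because $c\ge K+1$.

Consider an element of the kernel of (3). For each $(a,b)$, the vector
$$\sum_{j\ne k}B^{ab}_{kj}e_j+\mathbf 1\{k=a\}\,C_{ab}\,e_K$$
does not depend on $k$. Its $j$th coordinate vanishes when $k=j$, and its $K$th coordinate vanishes when $k\ne a$. Hence $B^{ab}=0$ and $C_{ab}=0$.

Injectivity of (3) persists for the continuous approximations of Lemma A.4(ii), since the finitely many integrals involved converge. So (R) holds at some $f\in E$, and Proposition A.3 applies. ∎

**Proof of Theorem 3.1(b).** The first prescription in (4) needs only $c\ge K$. It gives (L) at one $f\in E$ by the same argument, and hence almost everywhere.

For the second assertion, choose an invertible transition matrix $S$ near $I$ with positive entries. Put $\Phi(y)=\operatorname{logit}(S\pi_y)$ and $y_0=0$. We claim that the functions
$$1,\qquad y_k,\ \Phi_k(y)\quad(k\ge1),\qquad e^{y_j-y_k}\quad(j\ne k)$$
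are linearly independent on every cube. To see this, put $z_j=e^{y_j}$. The affine forms $(Sz)_0,\dots,(Sz)_{K-1},z_1,\dots,z_{K-1}$ are pairwise nonproportional. Differentiating a linear relation gives an identity of rational functions. The pole along $(Sz)_k=0$ forces the coefficient of $\Phi_k$ to vanish, and the remaining functions are independent.

Let $A_0=S^{-1}$. Choose a cube $J$ so small that $\Phi(J)$ lies in a cube $J'$ on whose closure $A\pi_y>0$ for all $A$ near $A_0$. Lemma A.4(i) gives a finitely valued $f'\in\mathbf V$, with values in $J$, such that $f=\Phi(f')\in\mathbf V$ and $Qe^{f'_j-f'_k}=\delta e_j$.

The formula for $\Psi$ makes sense for this bounded $f$, and $\Psi(f,A_0)=0$. The derivative $BA_0\mapsto Q\xi_B(f')$ is injective by (2). It is bijective because both spaces have dimension $K(K-1)$.

Approximate $f$ by $f^{(n)}\in E$ with values in $J'$. Then $\Psi(f^{(n)},\cdot)\to\Psi(f,\cdot)$ in $C^1$ near $A_0$. For large $n$, the map $\Psi(f^{(n)},\cdot)$ therefore has a nondegenerate zero near $A_0$. By the implicit function theorem, a zero $A$ near $A_0$ exists throughout a neighborhood of $f^{(n)}$ in $E$. The matrix $A^{-1}$ has positive entries and is near $I$. So $T'=TA^{-1}$ is a transition matrix that fits, is near $T$, and differs from $T$. ∎

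### A.4 Infinite codimension

We use the following elementary fact. A smooth family of subspaces of constant finite dimension is locally constant if it contains the derivatives of its sections. Indeed, along a segment a basis then solves a linear differential equation.

**Lemma A.5 (One function suffices).** *Let $r(v)=\dim\operatorname{span}\{Qv^j:j\ge0\}$. If $c=\infty$, then $\{v\in\mathcal V:r(v)\ge r_0\}$ is open and dense for every integer $r_0$.*

*Proof.* Gram determinants of the $Qv^j$ are polynomials in $v$, so it suffices to show that $r(\cdot)$ is unbounded. Suppose instead that it has a finite maximum $r$. Take $v$ in the open set where the maximum is attained, and put $W=V+\operatorname{span}\{v^j\}$.

**Step 1: If $R$ is a polynomial with $R(v)\in V$, then $R'(v)u\in W$ for all $u\in\mathcal V$.**

Let $Qv^{j_1},\dots,Qv^{j_r}$ be independent. By maximality, for small $\varepsilon$,
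$$QR(v+\varepsilon u)=\sum_ia_i(\varepsilon)\,Q(v+\varepsilon u)^{j_i},$$
with smooth coefficients satisfying $a_i(0)=0$. Differentiate at zero.

**Step 2: $uv^j\in W$ for all $u\in\mathcal V$ and $j\ge0$.**

Fix $m\in W^\perp$, and let $\mu_u$ be the image under $v$ of the signed measure $um\,d\Lambda$. By Step 1, the functional $R\mapsto\int R'\,d\mu_u$ vanishes whenever $QR(v)=0$. So it equals $\int R(v)m_u\,d\Lambda$ for some $m_u$ in the $r$-dimensional space $QW$.

Let $\nu_u$ be the image of $m_u\,d\Lambda$ under $v$. It has total mass zero. Integration by parts and the density of polynomials give
$$\mu_u(dt)=-\nu_u((-\infty,t])\,dt.$$
Thus the measures $\mu_u$ form a finite-dimensional space of absolutely continuous measures.

Since $r<\infty$, some $R$ of degree at least two has $R(v)\in V$. By Step 1, $R'(v)u=u_1+R_1(v)$ with $u_1\in\mathcal V$ and $R_1$ a polynomial. The image of $m\,d\Lambda$ under $v$ is zero, so $R'\mu_u=\mu_{u_1}$. Multiplication by $R'$ therefore preserves our finite-dimensional space.

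By the Cayley–Hamilton theorem, a nonzero polynomial annihilates every $\mu_u$. So $\mu_u$ has finite support. Being absolutely continuous, it is zero. This holds for all $m\in W^\perp$, which proves the claim.

**Step 3: Conclusion.**

By Step 2, the derivatives of the $Qv^j$ with respect to $v$ lie in $QW$. Hence $W$ is locally constant in $v$. It then contains $(v+\varepsilon u)^j$ for all small $\varepsilon$, and therefore contains $u^j$ for every $u\in\mathcal V$. By polarization it contains the algebra generated by $\mathcal V$, which is dense. Thus $c=r<\infty$, a contradiction. ∎

**Proof of Theorem 3.1(c) for $c=\infty$ and $K\ge3$.** By Lemma A.5, there are $v\in\mathcal V$ and a bounded linear map $H$ such that the analytic curve $F(t)=HQe^{tv}$ spans $\mathbb R^{4K-4}$. Take $f_k=(t_k-t_0)v$, and use the single function $w_1=v$ in (3). For $(C,B)$ in the kernel of (3), the vector
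$$\sum_{j\ne k}\big\{B_{kj}F(t_j-t_k)+C_{kj}F'(t_j-t_k)\big\}\tag{5}$$
does not depend on $k$.

Fix $k\ne l$. Put $\tau=t_l-t_k$, and $s_j=t_j-t_k$ for $j\ne k,l$. Let $N(\tau)=\operatorname{span}\{F(\pm\tau),F'(\pm\tau)\}$. We claim that, for almost every $t\in\mathbb R^K$, the $4(K-2)$ vectors
$$F(s_j),\quad F'(s_j),\quad F(s_j-\tau),\quad F'(s_j-\tau)\qquad(j\ne k,l)\tag{6}$$
are linearly independent modulo $N(\tau)$.

Let $r_0\le4$ be the maximal dimension of $N(\tau)$. It is attained outside a discrete set. Choose nonzero $\tau_n\to0$ such that the spaces $N(\tau_n)$ have dimension $r_0$ and converge to a subspace $N_0$.

Modulo any subspace of codimension at least four, $F$ has four linearly independent analytic coordinates, and their Wronskian is not identically zero. We can therefore choose the $s_j$ one at a time so that all the vectors $F(s_j),F'(s_j),F''(s_j),F'''(s_j)$ are independent modulo $N_0$.

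Divided differences of the vectors (6) converge to nonzero multiples of these vectors as $\tau\to0$. So for large $n$, the vectors (6) together with $N(\tau_n)$ span a space of dimension $r_0+4(K-2)$. By analyticity, this dimension is attained for almost every $t$. Since $\dim N(\tau)\le r_0$ always, the claim follows.

Choose $t$ for which the claim holds for all pairs. Equating (5) for $k$ and $l$ gives $B_{kj}=C_{kj}=0$ for $j\ne k,l$. Because $K\ge3$, every pair $j\neq k$ admits a third index $l$. Thus $B=C=0$. Condition (R) holds, and Proposition A.3 completes the proof. ∎

## B Proof of the binary classification

Let $K=2$. By Theorem 3.1 and Proposition A.3, Theorem 3.2 follows from the next two lemmas.

**Lemma B.1.** *If $c=\infty$ and (R) fails at every $f$, then $V$ is nearly odd.*

*Proof.* For continuous functions, write $\langle u_1,\dots,u_r\rangle=\mathcal V+\operatorname{span}(u_1,\dots,u_r)$. We consider only $v$ in the open dense set where $r(v)\ge4$.

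**Step 1: A center of symmetry.**

We find an analytic function $a(v)$ on a nonempty open set such that $h=v-a(v)$ satisfies
$$h^2\mathcal V\subset\langle h^2,h^3\rangle,\qquad h^5\in\langle h^2,h^3\rangle.\tag{7}$$
Note first that (7) implies
$$h^4\notin\langle h^2,h^3\rangle,\qquad h\mathcal V\not\subset\langle h^2,h^3,h^4\rangle.\tag{8}$$
If the first statement failed, $\langle h^2,h^3\rangle$ would be invariant under multiplication by $h^2$. If the second failed, $\langle h^2,h^3,h^4\rangle$ would be invariant under multiplication by $h$. Either space would then contain all powers of $h$, giving $r(v)\le3$.

*Case 1: $Qv^2$ and $Qv^3$ are dependent for all $v$.* Since $\mathcal V$ is not an algebra, $Qv^2\ne0$ on an open dense set. There, define $a$ by $Qv^3=3a(v)Qv^2$. Then $h^3\in\mathcal V$. Differentiating in a direction $u$ gives $h^2(u-Da[u])\in\mathcal V$. So $h^2\mathcal V\subset\langle h^2\rangle$. Applying this to $h^3$ gives the rest of (7).

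*Case 2: $Qv^2$ and $Qv^3$ are independent on an open dense set.* Fix such a $v$, and put
$$C_t=\frac{2(\cosh tv-1)}{t^2}=v^2+\frac{t^2v^4}{12}+O(t^4),\qquad S_t=\frac{6(\sinh tv-tv)}{t^3}=v^3+\frac{t^2v^5}{20}+O(t^4).$$
Up to a constant, $\xi_B(tv)=B_{10}e^{-tv}-B_{01}e^{tv}$. So (L) holds at $tv$ for small $t\neq0$. Since (R) fails there, we have
$$\chi_t\mathcal V\subset\langle C_t,S_t\rangle\quad\text{for some}\quad\chi_t=\alpha_t\,t^{-1}\sinh tv+\beta_tC_t,\qquad\alpha_t^2+\beta_t^2=1.$$
Let $t\to0$ along a sequence with $(\alpha_t,\beta_t)\to(\alpha,\beta)$. The limit gives $(\alpha v+\beta v^2)\mathcal V\subset\langle v^2,v^3\rangle$. It also gives
$$\lim t^{-2}(v\chi_t-\alpha_tC_t-\beta_tS_t)=\frac{\alpha v^4}{12}+\frac{\beta v^5}{30}\in\langle v^2,v^3\rangle.$$
If $\beta=0$, then $\langle v^2,v^3\rangle$ is invariant under multiplication by $v$, which contradicts $r(v)\ge4$. So $\beta\neq0$, and (7) holds with $a=-\alpha/(2\beta)$. By (8), $a(v)$ is the unique number with $v^5-5av^4\in\langle v^2,v^3\rangle$. It is therefore analytic in $v$.

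In both cases $h^2\notin\langle h^3\rangle$, and uniqueness gives $a(\lambda v+\mu)=\lambda a(v)+\mu$ for $\lambda\ne0$. The centered functions $h$ form the hypersurface $\Sigma=\{a=0\}$. Its tangent space $U=\ker Da$ at $h$ satisfies $\mathcal V=\mathbb R\oplus U$ and $h\in U$.

**Step 2: The candidate odd model.**

On $\Sigma$, write $h^5-ph^2-qh^3\in\mathcal V$ with analytic coefficients $p,q$, taking $q=0$ in Case 1. Differentiating along $u\in U$ gives
$$5h^4u-2phu-3qh^2u-\dot p\,h^2-\dot q\,h^3\in\mathcal V.$$
By (7), both $h^2u$ and $h^4u$ lie in $\langle h^2,h^3,h^4\rangle$. So (8) forces $p\equiv0$. With $\widehat{\mathcal V}=\langle h^3\rangle$, we obtain
$$h^5\in\widehat{\mathcal V},\qquad h^2\widehat{\mathcal V}\subset\widehat{\mathcal V}+\mathbb Rh^2,\qquad5h^4u-3qh^2u\in\widehat{\mathcal V}.\tag{9}$$
The space $\mathcal W=\{w\in\widehat{\mathcal V}:h^2w\in\widehat{\mathcal V}\}$ is a hyperplane of $\widehat{\mathcal V}$ that does not contain $1$.

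For $u\in U$, write $h^2u=\hat u+\lambda h^2$ with $\hat u\in\widehat{\mathcal V}$. Then $h^4u=h^2\hat u+\lambda h^4$. By (8) and (9), first $\lambda=0$ and then $h^4u\in\widehat{\mathcal V}$. Therefore
$$U\subset\mathcal W,\qquad h^2U\subset\mathcal W,\qquad\mathcal W=U+\mathbb Rh^3.\tag{10}$$

**Step 3: These spaces are locally independent of $h$.**

The derivative of $h^3$ along $u\in U$ is $3h^2u\in\widehat{\mathcal V}$. So $\widehat{\mathcal V}$ is locally constant on $\Sigma$.

Differentiate the relation $h^3\in\widehat{\mathcal V}$ twice along the curve $h+\varepsilon u-a(h+\varepsilon u)$, which lies in $\Sigma$. This gives
$$2hu^2-D^2a[u,u]\,h^2\in\widehat{\mathcal V}.\tag{11}$$
By polarization, $huu'\in\widehat{\mathcal V}+\mathbb Rh^2$ for all $u,u'\in U$. By (10), the same space then contains $h^3u^2=h(h^2u)u$. Multiplying (11) by $h^2$ shows that it also contains $D^2a[u,u]\,h^4$. By (8), $D^2a[u,u]=0$.

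Since also $D^2a[1,\cdot]=0$, the space $U$ is locally constant, and $\Sigma$ is locally an open subset of $U$. By (10), $\mathcal W$ is locally constant too. Polarization now shows that products of three members of $U$ lie in $\mathcal W$, and products of five lie in $\widehat{\mathcal V}$.

**Step 4: Closure under triple products.**

Write $h^5=w+\kappa$ with $w\in\mathcal W$ and $\kappa\in\mathbb R$. For $u\in U$, Step 3 gives $whu\in\widehat{\mathcal V}$. Hence
$$\kappa hu=h^2(h^4u)-whu\in\widehat{\mathcal V}+\mathbb Rh^2.$$
By (8), $\kappa=0$. By polarization, products of five members of $U$ lie in $\mathcal W$, and so $\mathcal W\cdot U\cdot U\subset\mathcal W$.

It follows that $\mathcal W$ contains every product of an odd number of members of $U$. Such products span $\mathcal W$, so $\mathcal W$ is closed under triple products. Thus $\widehat{\mathcal V}=\mathbb R\oplus\mathcal W$ is an odd model, and $\mathcal V$ has codimension at most one in it. ∎

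**Lemma B.2.** *If $V$ is nearly odd, the last assertion of Theorem 3.2 holds.*

*Proof.* For $0<b<1$, the function
$$g_b(y)=\log\frac{b+e^y}{1+be^y}$$
is odd. By approximation with odd polynomials, $g_b(h)\in\mathcal W$ for all $h\in\mathcal W$. For $f=a+h\in\mathcal V$ with $h\in\mathcal W$, put
$$A_b=D\begin{pmatrix}1&b\\ b&1\end{pmatrix}\begin{pmatrix}1&0\\0&e^{-a}\end{pmatrix},$$
where the diagonal matrix $D$ makes the column sums one. For small $b$, uniformly for $|a|<1$, the matrix $D$ has positive diagonal and $A_b\neq I$ is near $I$. Moreover, $\operatorname{logit}(A_b\pi_f)$ equals $g_b(h)$ plus a constant. So $TA_b^{-1}$ fits whenever $g_b(h)\in\mathcal V$. This settles the case in which $\mathcal V$ is itself an odd model.

Otherwise $\mathcal V=\mathbb R\oplus U$, where $U=\{w\in\mathcal W:\int mw\,d\Lambda=0\}$ for some $m\in V^\perp$, and $U$ is not closed under cubes. By (N2) and (N3), some $h\in U$ has an atomless law and satisfies $\int mh^3d\Lambda\ne0$.

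Let $\nu$ be the image of $\operatorname{sign}(h)\,m\,d\Lambda$ under $|h|$. Then $\int m\varphi(h)\,d\Lambda=\int\varphi\,d\nu$ for odd $\varphi$. The measure $\nu$ is atomless and nonzero, and $\int t\,d\nu(t)=0$. So its positive and negative parts are both nonzero.

Fix small $0<b_1<b_2$. The functions $y,g_{b_1},g_{b_2}$ are linearly independent, since their derivatives in $e^y$ have distinct poles. Choose finitely many real numbers $y_i,\lambda_i$ with
$$\sum_i\lambda_iy_i=0,\qquad\sum_i\lambda_ig_{b_1}(y_i)=-1,\qquad\sum_i\lambda_ig_{b_2}(y_i)=1.$$
For small $\delta>0$ there are disjoint sets $E_i\subset(0,\infty)$ with $\nu(E_i)=\delta\lambda_i$. Approximate $\sum_iy_i\mathbf 1_{E_i}$ in $L^1(|\nu|)$ by uniformly bounded continuous odd functions $\varphi_n$. Subtracting a multiple of $h^3$ that tends to zero turns $\varphi_n(h)$ into some $h_n\in U$. For large $n$,
$$\int m\,g_{b_1}(h_n)\,d\Lambda<0<\int m\,g_{b_2}(h_n)\,d\Lambda.$$
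These inequalities persist for all $h'$ in a neighborhood of $h_n$ in $U$. For each such $h'$, the intermediate value theorem gives $b\in(b_1,b_2)$ with $g_b(h')\in U$. ∎

## C Proofs of the statistical guarantees

### C.1 Proof of Theorem 3.3

Let $\Gamma(T)=\int q\otimes\psi_T(\eta)\,d\Lambda$ and $\mathcal T_0=\{T\in\mathcal T:T^{-1}\eta\ge b/2\}$. With probability tending to one, the set over which we minimize lies in $\mathcal T_0$ and contains a fixed neighborhood of $T^*$. On that event, and for large $n$, all derivatives of $\psi_T$ used below are uniformly bounded.

The equation $\Gamma(T)=0$ is equivalent to $\Psi(f^*,T^{-1}T^*)=0$. By (G), $T^*$ is the only zero of $\Gamma$ in the compact set $\mathcal T_0$. By (L), the derivative $J=D\Gamma(T^*)$ is injective.

Replacing $(\hat\eta,\hat p)$ by $(\eta,p)$ changes $\widehat\Gamma$ and $D\widehat\Gamma$ by $o_p(1)$, uniformly on $\mathcal T_0$. The remaining summands have mean zero, are continuous in $T$, and are bounded by a constant times $\|q(X_i)\|$. The uniform law of large numbers gives $\widehat\Gamma\to\Gamma$ and $D\widehat\Gamma\to D\Gamma$ uniformly in probability. Hence $\widehat T$ is consistent.

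Given the pilot sample, the mean of $\widehat\Gamma(T^*)$ is
$$\int q\otimes\Big\{\psi_{T^*}(\hat\eta)+\frac p{\hat p}\,D\psi_{T^*}(\hat\eta)(\eta-\hat\eta)\Big\}\,d\Lambda.$$
By Taylor's theorem and $\Gamma(T^*)=0$, its norm is of order
$$\|\hat\eta-\eta\|_\infty^2+\|\hat\eta-\eta\|_\infty\|\hat p-p\|_\infty=o_p(n^{-1/2}).$$
Each summand differs by $o_p(1)$, in conditional mean square, from the centered variable
$$\zeta_i=\frac{q(X_i)}{p(X_i)}\otimes D\psi_{T^*}(\eta(X_i))\{e_{\widetilde Y_i}-\eta(X_i)\}.$$
Thus $\widehat\Gamma(T^*)=n^{-1}\sum_i\zeta_i+o_p(n^{-1/2})$.

With probability tending to one, $\widehat T$ is an interior minimizer, so $D\widehat\Gamma(\widehat T)^\top\widehat\Gamma(\widehat T)=0$. Also $\widehat\Gamma(\widehat T)=\widehat\Gamma(T^*)+\{J+o_p(1)\}(\widehat T-T^*)$. Therefore
$$\sqrt n(\widehat T-T^*)=-\frac1{\sqrt n}\sum_{i=1}^n(J^\top J)^{-1}J^\top\zeta_i+o_p(1).$$
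The central limit theorem completes the proof. ∎

### C.2 Proof of Theorem 4.1

Given the pilot sample, the region where one of the argmax rules predicts $k$ is an intersection of $K-1$ half-spaces in $\hat\eta(x)$. These regions have VC dimension bounded in terms of $K$. So the averages of $\mathbf 1\{\widetilde Y_i=l\}\phi_k(X_i)$ are uniformly within $O_p(n^{-1/2})$ of their means. By linearity this extends to $\mathcal C$. Since $\mathbb E\{(T^{*-1})_{k\widetilde Y}\mid X\}=\pi_{f^*}(X)_k$, Theorem 3.3 gives
$$\Delta_n=\max_k\sup_{\phi\in\mathcal C}|\widehat R_k(\phi)-R_k(\phi)|=O_p(n^{-1/2}).$$

For a probability vector $\lambda$, put $\Theta=\operatorname{diag}\{\lambda_k/\mathbb P(Y=k)\}\,T^{*-1}$. Every classifier satisfies
$$\sum_k\lambda_kR_k(\phi)=1-\mathbb E\{\phi(X)^\top\Theta\eta(X)\}.$$
The rule $\arg\max_k(\Theta\hat\eta)_k$ minimizes this up to $C\varepsilon_n$, where $C$ does not depend on $\lambda$. The set of error vectors of $\mathcal C$ is convex. By the separating hyperplane theorem, each classifier $\phi$ therefore has a counterpart $\bar\phi\in\mathcal C$ with
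$$R_k(\bar\phi)\le R_k(\phi)+C\varepsilon_n+n^{-1/2}\quad\text{for all }k.$$

Let $\phi^\circ$ satisfy the constraints with slack $s>0$. Let $\phi^*$ be feasible with $\mathcal L(\phi^*)\le\mathcal L^*+n^{-1/2}$. Apply the last display to
$$\phi=(1-u)\phi^*+u\phi^\circ,\qquad u=(C\varepsilon_n+n^{-1/2}+\Delta_n+\tau_n)/s,$$
where $u\le1$ with probability tending to one. Then $\widehat R_k(\bar\phi)\le\alpha_k-\tau_n$ for $k\in\mathcal S$, so the program is feasible. Finally,
$$R_k(\hat\phi)\le\alpha_k-\tau_n+\Delta_n,\qquad\mathcal L(\hat\phi)\le\mathcal L(\bar\phi)+2\Delta_n\sum_k\rho_k\le\mathcal L^*+O(u).\qquad∎$$

### C.3 Proof of Theorem 4.2

We first show that, for almost every $f$ and all $k\ne l$, the laws of $f_l-f_k$ under $P_0,\dots,P_{K-1}$ are linearly independent. The determinant
$$\det\big(\mathbb E\{(f_l-f_k)^i(\pi_f)_j\}\big)_{i,j\in[K]}$$
is analytic in $f$. Take $f_j=jv$, where $v$ has an atomless law. By Andréief's identity, the determinant is a nonzero constant times
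$$\mathbb E\Big[\prod_{a<b}\{v(X_b)-v(X_a)\}\{e^{v(X_b)}-e^{v(X_a)}\}\prod_a\pi_f(X_a)_0\Big]>0,$$
where $X_1,\dots,X_K$ are independent copies of $X$. Now apply (N2).

By Theorems 3.1 and 3.2, we can choose such an $f$, also satisfying (N3), for which some $T'$ with $0<\|T'-T\|<\epsilon$ fits. The matrix $A=T'^{-1}T$ has a nonzero off-diagonal entry in some row $k$. So $P_k'$ is a linear combination of the $P_j$ that involves some $j\ne k$. Fix $l\ne k$. By linear independence, some $t$ satisfies
$$\alpha:=P_k(f_l-f_k>t)\ne P'_k(f_l-f_k>t)=:\alpha'.$$
The two measures are equivalent, so $0<\alpha<1$. Consider the problem of minimizing $R_l$ subject to $R_k\le\alpha$, which is strictly feasible under both models.

Let $\phi^*$ predict $l$ where $f_l-f_k>t$, and $k$ elsewhere. Up to null sets, it is the unique pointwise maximizer of $\phi_l(\pi_f)_l+e^t\phi_k(\pi_f)_k$, and $R_k(\phi^*)=\alpha$. For a procedure consistent at the first model, the expectation of this expression tends to its maximum. Hence $\hat\phi\to\phi^*$ in $L^1$, in probability.

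The data have the same law under the second model, so $R_k'(\hat\phi)\to\alpha'$ in probability. If $\alpha'>\alpha$, the constraint fails. If $\alpha'<\alpha$, put $\delta=(\alpha-\alpha')/2$. Mixing $\hat\phi$ with the constant prediction $l$, with weight $\delta$, gives a classifier that is feasible with probability tending to one. So
$$R_l'(\hat\phi)\ge\mathcal L'^*/(1-\delta),$$
where $\mathcal L'^*$ is the optimal value in the second model. This value is positive, because $\alpha<1$ and $dP_l'/dP_k'$ is bounded away from zero. In either case the procedure is not consistent at the second model. ∎
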